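# A SHORT PROOF OF THE LOGARITHMIC RESTART RULE FOR STOCHASTIC NONLINEAR SYSTEMS WITH STABLE ATTRACTION REGIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose the finitely many roots of a function are estimated by running a solver from $r$ random points on a sample-path approximation whose error has order $1/\beta(m)$. Under conditions on slopes, noise, and attraction regions, a theorem of Pasupathy (2019) gives a sharp threshold for $r/\log\beta(m)$. Above it, the expected Hausdorff error has order $1/\beta(m)$, and below it the error has larger order. We give a short, self-contained proof. Rounding each returned point to the nearest true root yields a two-sided finite-sample inequality from which both regimes follow. The upper bound, like the original argument, needs the attraction regions to stabilize with some uniformity across sample paths. We make this requirement explicit, in a weaker form, and show by example that the bound is false if it is dropped. The other assertions do not need it.

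## 1 INTRODUCTION

Let $\pi^*$ be the set of roots of $g:\mathcal D\subset\mathbb R^q\to\mathbb R^q$, and suppose that a simulation of size $m$ supplies an estimator $G_m$ of $g$ with error of order $1/\beta(m)$. The method of random restarts (MRR) solves $G_m(x)=0$ from $r$ random initial points and reports the set of solutions found. This set can be inaccurate because noise displaces the roots, or because the restarts overlook one of them.

The main theorem of Pasupathy (2019, Proposition 5) identifies when the second effect stops mattering. Let $\rho_*$ be the smallest probability that a restart falls in the attraction region of a given true root. Under the assumptions recalled in Section 2.2, the expected Hausdorff error has order $1/\beta(m)$ when $\lim r/\log\beta(m)$ exceeds $-1/\log(1-\rho_*)$. It has larger order when the limit is below that value.

The original proof, the only one we know, conditions on whether MRR has found every zero of $G_m$. That zero set is random, as is its cardinality, and four preliminary propositions are used to control the resulting terms. Two questions arise.

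- Can the theorem be proved without analyzing the convergence of the whole random zero set, or the conditional errors?
- In what sense must the assumptions on attraction regions hold "for large $m$" to support a conclusion about expectations?

We answer the first by asking instead whether every *true* root is the nearest root to some returned point. This is a coupon-collecting question about a fixed finite set, and its answer bounds the error from both sides for all $m$ and $r$. The same bound answers the second question.

The tools are familiar. Treating multistart outcomes as a multinomial sample is classical (Boender and Rinnooy Kan 1987), and Beltrán and Leykin (2012) use coupon collecting to find all roots of polynomial systems. Passing from uniform function error to solution error through a growth condition is standard (Pflug 2004; Nguyen et al. 2026). Jaiswal and Larson (2021) analyze a different multistart method for finding all local minima of a noisy function. From Pasupathy (2019) we take the theorem itself, the separation of the two error sources, the uses of the slope conditions, Boole's inequality and Fatou's lemma, and the observation that $G_m$ eventually has as many zeros as $g$. None of that paper's propositions is invoked.

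### 1.1 Contributions

(i) Using only two slope conditions, we bound the expected Hausdorff error above and below for every $m$ and $r$ (Proposition 2).

(ii) We deduce Pasupathy's theorem with its sharp constant (Proposition 3). The proof needs no conditional errors, enumeration of subsets of roots, or double limits. It also omits the original assumption $A_5$ and two of the four slope inequalities. The upper bound uses a uniformity condition, (U), that holds automatically when the constants in the assumptions are nonrandom, as they are treated in the original proof.

(iii) We show that the upper bound is false if those constants may depend arbitrarily on the sample path (Proposition 4). This example is not part of the proof of the theorem.

### 1.2 Organization

Section 2 gives the setting and one convergence fact. Section 3 contains the finite-sample inequality, the theorem, and the example. Section 4 concludes.

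## 2 PRELIMINARIES

Throughout, $\pi^*=\{x_1^*,\dots,x_k^*\}$ with $2\le k<\infty$. (The original statement requires $\rho_*<1$, which excludes $k=1$.) We fix a probability measure $\mu$ on $\mathcal D$ and a solver.

**Method of Random Restarts (MRR):**

1. Simulate $G_m$.
2. Independently of $G_m$, draw $r\ge1$ independent initial points from $\mu$.
3. Run the solver on $G_m$ from each initial point.
4. Return the set $S_{m,r}$ of outputs.

As in Pasupathy (2019), the solver, applied to $g$ or $G_m$, sends each initial point to an exact zero. The *attraction region* of a zero is the set of points sent to it. These regions partition $\mathcal D$, and each contains its own zero. All sets and random quantities below are taken to be measurable.

### 2.1 Notation and Terminology

We write $\mathcal L$ for Lebesgue measure, $\Delta(A,B)$ for symmetric difference, $\operatorname{dist}(x,A)=\inf_{y\in A}\|x-y\|$, and "wp1" for "with probability one." The Hausdorff distance is
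$$\mathbb H(A,B)=\max\Big\{\sup_{x\in A}\operatorname{dist}(x,B),\ \sup_{y\in B}\operatorname{dist}(y,A)\Big\}.$$

The zero set of $G_m$ is $\Pi_m^*$, and $\Pi_m^*(x)$ is the zero reached from $x$. The attraction regions of $g$ are $B^1,\dots,B^k$, and those of $G_m$ are $B_m^1,B_m^2,\dots$. For a region $B$ with zero $y$, $\operatorname{msize}(B)$ is the supremum of all $\lambda$ such that $\{x\in\mathcal D:\|x-y\|\le\lambda\}\subset B$. Put
$$H_{m,r}=\mathbb H(S_{m,r},\pi^*),\qquad e_m=\sup_{x\in\mathcal D}\|G_m(x)-g(x)\|,\qquad a_m=\max_{z\in\pi^*}\|G_m(z)\|.$$
Let $d$ and $D$ be the smallest and largest distances between distinct true roots.

The *rounding map* $\varphi:\mathcal D\to\pi^*$ sends a point to its nearest true root, with ties going to the lowest index. Define
$$p_{m,i}=\mu\{x:\varphi(\Pi_m^*(x))=x_i^*\},\qquad \rho_m=\min_{i\le k}p_{m,i},\qquad \rho_*=\min_{i\le k}\mu(B^i).$$
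Given $G_m$, the rounded outputs of MRR are thus $r$ independent draws from $\pi^*$ with probabilities $p_{m,1},\dots,p_{m,k}$.

### 2.2 Convergence

Let $\beta(m)$ be a positive deterministic sequence. We use the following assumptions of Pasupathy (2019), with their original labels.

- $A_2$. $e_m\to0$ wp1.
- $A_3'$. There are constants $t_1,t_2'>0$ such that, wp1, $\|g(x)\|\ge t_1\operatorname{dist}(x,\pi^*)$ and $\|G_m(x)\|\le t_2'\operatorname{dist}(x,\Pi_m^*)$ for all $x\in\mathcal D$.
- $A_4$. $\liminf_m\inf_j\operatorname{msize}(B_m^j)>0$ wp1.
- $A_6$. $\Pr\{\liminf_m\beta(m)a_m>s\}>0$ for some $s>0$.
- $A_7$. For large $m$ and all $c\ge0$, $\Pr\{\beta(m)e_m\ge c\}\le\varepsilon(c)$, where $\varepsilon$ is non-increasing and $\int_0^\infty\varepsilon(\sqrt c)\,dc<\infty$.
- $A_8$. Under some labeling of the regions of $G_m$, $\mathcal L(\Delta(B_m^i,B^i))\to0$ wp1 for each $i\le k$.
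- $A_9$. $\mu(C_n)\to\mu(C)$ whenever $\mathcal L(\Delta(C_n,C))\to0$.

The original theorem also assumes that $\Pi_m^*$ is eventually nonempty ($A_1$, covered by the conventions above) and two conditions that we do not need. One is $A_5$: within a bounded region, sets whose Lebesgue measures are bounded away from zero have $\mu$-measures bounded away from zero. The other is the reverse of each inequality in $A_3'$, with different constants. The original writes $\mathbb H(\{x\},\cdot)$ in $A_3'$. This must mean $\operatorname{dist}(x,\cdot)$, since otherwise taking $x\in\pi^*$ would force $k=1$.

One point of interpretation matters. Let $F_m(\nu,\eta)$ be the event that $G_m$ has at least $k$ attraction regions and
$$\inf_j\operatorname{msize}(B_m^j)>\nu,\qquad \max_{i\le k}\mathcal L(\Delta(B_m^i,B^i))<\eta.$$
Assumptions $A_4$ and $A_8$ say that, wp1, there is $\nu>0$ such that for every $\eta>0$ the event $F_m(\nu,\eta)$ occurs for all $m\ge m_0(\eta)$. The original proof treats such constants and thresholds as nonrandom: see its display (2), and the dominated convergence step that ends the proof of its Proposition 3. On that reading, $\Pr\{F_m(\nu,\eta)^c\}=0$ for large $m$. We need only the following weaker property, and only for the upper bound.

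- (U). There is a constant $\nu>0$ such that $\Pr\{F_m(\nu,\eta)^c\}=O(1/\beta(m))$ for every $\eta>0$.

A reader who allows $\nu$ and $m_0$ to be random should regard (U) as an added hypothesis. On that reading the original upper bound is false (Proposition 4), so some addition is unavoidable.

The assumptions on the noise have three immediate consequences:
$$\beta(m)\to\infty,\qquad \liminf_m\beta(m)\mathrm E[a_m]>0,\qquad \limsup_m\beta(m)\mathrm E[e_m]<\infty.\tag{1}$$
The first follows from $A_6$ because $a_m\le e_m\to0$ wp1. The second follows from $A_6$ and Fatou's lemma. For the third, integrating the tail in $A_7$ gives $\beta(m)\mathrm E[e_m]\le1+\int_1^\infty\varepsilon(\sqrt c)\,dc$ for large $m$.

**Proposition 1** Let $A_2$, $A_3'$, $A_4$, and $A_6$–$A_9$ hold. Then $\rho_m\to\rho_*$ wp1. If (U) also holds, then $\Pr\{|\rho_m-\rho_*|\ge\delta\}=O(1/\beta(m))$ for every $\delta>0$.

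*Proof.* By $A_3'$ alone, every zero $y$ of $G_m$ satisfies
$$\|y-\varphi(y)\|\le\|g(y)\|/t_1\le e_m/t_1.\tag{2}$$
Given $\delta>0$, use $A_9$ to choose $\eta>0$ such that $\mathcal L(\Delta(C,B^i))<\eta$ implies $|\mu(C)-\mu(B^i)|<\delta$ for each $i\le k$. We claim that for every $\nu>0$,
$$F_m(\nu,\eta)\ \text{ and }\ e_m\le t_1\nu/2\quad\Longrightarrow\quad|\rho_m-\rho_*|<\delta.\tag{3}$$
On $F_m(\nu,\eta)$, distinct zeros of $G_m$ are more than $\nu$ apart, since neither lies in the other's region. By (2), zeros with the same rounding are at most $2e_m/t_1\le\nu$ apart. Hence $\varphi:\Pi_m^*\to\pi^*$ is injective. As there are at least $k$ zeros, it is bijective. The numbers $p_{m,i}$ are therefore a permutation of the numbers $\mu(B_m^i)$, which proves (3).

By $A_2$, $A_4$, and $A_8$, on almost every path the left side of (3) holds for some $\nu$ and all large $m$. This gives the first assertion. With the constant $\nu$ from (U), Markov's inequality and (1) show that the left side of (3) fails with probability at most
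$$\Pr\{F_m(\nu,\eta)^c\}+\frac{2\mathrm E[e_m]}{t_1\nu}=O(1/\beta(m)).\qquad\square$$

## 3 CONVERGENCE RATES AND OPTIMAL PARAMETER CHOICE

The next inequality holds however many zeros $G_m$ has, and whether or not they are close to the true roots.

**Proposition 2** Let $A_3'$ hold. Then for all $m$ and all $r\ge1$,
$$\max\Big\{\frac{\mathrm E[a_m]}{t_2'},\ \frac d2\,\mathrm E[(1-\rho_m)^r]\Big\}\ \le\ \mathrm E[H_{m,r}]\ \le\ \frac{\mathrm E[e_m]}{t_1}+kD\,\mathrm E[(1-\rho_m)^r].\tag{4}$$

*Proof.* Write $S=S_{m,r}$, and let $M$ be the event $\varphi(S)\ne\pi^*$. By (2), $\mathbb H(S,\varphi(S))\le e_m/t_1$. Since $\varphi(S)$ is a nonempty subset of $\pi^*$, we also have $\mathbb H(\varphi(S),\pi^*)\le D\,1_M$.

In the other direction, a point at distance less than $d/2$ from a true root is rounded to that root, so $H_{m,r}\ge d/2$ on $M$. Also, $S\subset\Pi_m^*$ gives $\|G_m(z)\|\le t_2'\operatorname{dist}(z,S)\le t_2'H_{m,r}$ for each $z\in\pi^*$. With the triangle inequality, these facts give
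$$\max\Big\{\frac{a_m}{t_2'},\ \frac d2\,1_M\Big\}\le H_{m,r}\le\frac{e_m}{t_1}+D\,1_M.\tag{5}$$
Given $G_m$, the root $x_i^*$ is absent from $\varphi(S)$ with probability $(1-p_{m,i})^r$. Since $M$ is the union of these $k$ events,
$$(1-\rho_m)^r\le\Pr\{M\mid G_m\}\le k(1-\rho_m)^r.$$
Take expectations in (5). $\square$

We can now prove the main theorem.

**Proposition 3** (Pasupathy 2019, Proposition 5) Let $A_2$, $A_3'$, $A_4$, and $A_6$–$A_9$ hold, and let $r=r(m)$ satisfy $r(m)/\log\beta(m)\to l\in[0,\infty]$.

(i) If $0<\delta<1-\rho_*$ and $l\le-1/\log(1-(\rho_*+\delta))$, then $\beta(m)\mathrm E[H_{m,r}]\to\infty$.

(ii) If $0<\delta<\rho_*$ and $l\ge-1/\log(1-(\rho_*-\delta))$, and (U) holds, then
$$0<\liminf_m\beta(m)\mathrm E[H_{m,r}]\le\limsup_m\beta(m)\mathrm E[H_{m,r}]<\infty.$$
The first of these inequalities holds for every sequence $r(m)$, with or without (U).

*Proof.* For $u\in(0,1)$ and large $m$,
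$$\beta(m)(1-u)^r=\beta(m)^{\,1+(r/\log\beta(m))\log(1-u)}.\tag{6}$$
The base tends to infinity by (1), and the exponent tends to $1+l\log(1-u)$.

For (i), take $u=\rho_*+\delta/2$. The limiting exponent is positive, and $\Pr\{\rho_m\le u\}\to1$ by Proposition 1. Hence (4) gives
$$\beta(m)\mathrm E[H_{m,r}]\ge\frac d2\,\Pr\{\rho_m\le u\}\,\beta(m)(1-u)^r\to\infty.$$

For (ii), the lower bound is immediate from (1) and (4). For the upper bound, take $u=\rho_*-\delta/2$. The limiting exponent in (6) is now negative, possibly $-\infty$. By Proposition 1,
$$\mathrm E[(1-\rho_m)^r]\le(1-u)^r+\Pr\{\rho_m<u\}=O(1/\beta(m)).$$
Substitute this and (1) in (4). $\square$

As $\delta$ varies, the two cases cover every $l$ below and every $l$ above $-1/\log(1-\rho_*)$. The restriction $\delta<\rho_*$ in (ii) is implicit in the original statement. Its endpoint is undefined at $\delta=\rho_*$, and for larger $\delta$ it is negative, so that (i) and (ii) would conflict at $l=0$.

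The proof of the theorem is complete. We close the section by justifying our reading of its assumptions.

**Proposition 4** Suppose the almost sure assumptions are read with path-dependent thresholds. Then there is a problem, solved by Newton's method, that satisfies all the assumptions of Pasupathy (2019, Proposition 5) and the condition on $l$ in Proposition 3(ii), but for which $\beta(m)\mathrm E[H_{m,r}]\to\infty$.

*Proof.* Let $\mu$ be uniform on $\mathcal D=[-4,4]$, and let
$$g(x)=\begin{cases}|x|-1,&x\le2,\\ x/2,&x\ge2.\end{cases}$$
Use Newton's method with right derivatives. For $|c|\le1/2$, the zeros of $g+c$ are $\pm(1-c)$. One Newton step sends $[-4,0)$ to the negative zero, $[0,2)$ to the positive zero, and $[2,4]$ to the point $-2c$. The attraction region of the positive zero is therefore $[0,4]$ if $c\le0$, and $[0,2)$ if $c>0$. In particular, $\rho_*=1/2$ and $d=2$.

Let $W$ be uniform on $(0,1)$, let $\beta(m)=\sqrt m$, and put $G_m=g+c_m$, where
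$$c_m=\begin{cases}1/(2\sqrt m),&W\le m^{-1/10},\\ -1/(2\sqrt m),&W>m^{-1/10}.\end{cases}$$
We check the assumptions.

- Zeros always exist and $\beta(m)e_m=\beta(m)a_m=1/2$. This gives $A_1$, $A_2$, $A_6$, and $A_7$, with $\varepsilon(c)=\min\{1,\exp(1-c)\}$.
- On each side of the origin, $g$ and $G_m$ are monotone with absolute slopes in $[1/2,1]$, and the nearest zero lies on that side. This gives all four inequalities of the original $A_3'$.
- Every attraction region has $\operatorname{msize}$ at least $1/2$, which gives $A_4$.
- The uniform measure satisfies $A_5$ and $A_9$.
- For $m>W^{-10}$, the regions of $G_m$ equal those of $g$, which gives $A_8$.

Take $r=\lceil\log m\rceil$ for $m\ge2$, and $\delta=1/10$. Then $l=2>-1/\log(0.6)$, as required. However, $\rho_m=1/4$ with probability $m^{-1/10}$. Since $\log(4/3)<3/10$, inequality (4) yields
$$\sqrt m\,\mathrm E[H_{m,r}]\ge m^{1/2-1/10}(3/4)^{1+\log m}\ge\tfrac34\,m^{1/10}\to\infty.\qquad\square$$

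## 4 SUMMARY AND CONCLUDING REMARKS

Rounding turns the output of MRR into a sample from the fixed set $\pi^*$. It moves each point by at most $e_m/t_1$, and the cost of missing a root is controlled by the constants $d$ and $D$. The resulting inequality (5) replaces the Hausdorff consistency and rate results for $\Pi_m^*$ and the analysis of conditional errors in the original proof. A union of $k$ events replaces its expansion over $2^k-2$ subsets.

We end with three remarks.

(i) Pasupathy (2019) motivates $A_8$ as a continuity property of the solver. Condition (U) also covers that interpretation. Suppose there is $\nu>0$ such that, for each $\eta>0$, some constant $\gamma>0$ makes $e_m\le\gamma$ imply $F_m(\nu,\eta)$. Then (U) follows from (1) and Markov's inequality.

(ii) Assumptions $A_6$ and $A_7$ enter only through (1), so they can be replaced by the three conditions listed there. In particular, no second moment is needed.

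(iii) Neither the original theorem nor Proposition 3 decides the critical case $l=-1/\log(1-\rho_*)$. Under $A_3'$ and (1), however, (4) shows that $\mathrm E[H_{m,r}]$ is within constant factors of $1/\beta(m)+\mathrm E[(1-\rho_m)^r]$ for large $m$, uniformly in $r$. With or without (U), a restart schedule therefore attains the rate $1/\beta(m)$ exactly when $\beta(m)\mathrm E[(1-\rho_m)^r]$ is bounded.
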